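\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\emax}{\eta_{\max}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{Semiquantitative Group Testing with\\ Arbitrary Thresholds in Few Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semiquantitative group testing (SQGT), a weighted count of the defectives in a pool is read through a quantizer with $\tau$ levels. For the thresholds $1,2,\ldots,\tau-1$, two rounds are known to save a factor of order $\log\tau/\log\log\tau$ over binary testing. We ask how much of this saving is guaranteed by the number of levels alone, for zero-error schemes with unrestricted integer concentrations. For any fixed number $r\geq3$ of rounds, we show that the best factor valid for all quantizers, all numbers of defectives and all sufficiently large populations is $(\log\log\log\tau)^{1+o(1)}$. The converse uses an explicit quantizer and $\Theta(\log\log\log\tau)$ defectives, and it holds with exponent $2+o(1)$ for every larger number of defectives. For the doubling thresholds $1,2,4,\ldots$, the same bounds hold with $\log\log\tau$ in place of $\log\log\log\tau$.
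\end{abstract}

\section{Introduction}

The goal of group testing (GT), which goes back to Dorfman~\cite{D43}, is to find at most $d$ defectives among $n$ subjects by testing pools of subjects. A conventional test only reveals whether its pool contains a defective. With such tests, the optimal order $d\log\frac nd$ is attained in two rounds~\cite{BGV05}.

Many measurement devices report more than one bit. In the semiquantitative group testing (SQGT) model of Emad and Milenkovic~\cite{EM14,EM16}, each subject enters a test at an integer concentration chosen by the designer. The outcome locates the total concentration of the defectives among $\tau-1$ thresholds, which are dictated by the device. Counting shows that $\tau$ levels save at most a factor $\log\tau$ in the number of tests. For equally spaced thresholds, Gabrys et al.~\cite{acdc} come close to this factor using many rounds. Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} save a factor of order $\log\tau/\log\log\tau$ in only two rounds for the \emph{saturation model}, whose thresholds are $1,2,\ldots,\tau-1$. They ask for an extension to general thresholds.

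Less is known when the spacing is uneven. The nonadaptive codes of~\cite{EM16} allow arbitrary thresholds and use $O(d^2\log\frac{n}{dK})$ tests, where $K$ depends on the thresholds and the available concentrations. The logarithmic readout of polymerase chain reactions (PCR) led Wang, Gabrys and Vardy~\cite{WGV} to tropical GT, in which loads are unknown and only the largest contribution to a test is observed. Cascaded GT~\cite{MKB24} similarly reports the first defective of an ordered pool. One-bit tests with a selectable threshold are studied in~\cite{TMS26} under a small-error criterion. To our knowledge, the best earlier guarantee for arbitrary thresholds and a constant number of rounds is that of conventional GT, and no converse beyond counting is available for two or more rounds.

Here, we ask what a few-round scheme is guaranteed to gain from $\tau$ levels, wherever the thresholds lie. The answer is a triple logarithm. We keep the setting of~\cite{CGM21}: tests are noiseless, all defectives have unit load, and no errors are allowed. For \emph{every} quantizer with sufficiently many levels and every $n\geq d\log\tau$, we give a three-round scheme with
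$$O\Big(\frac{d}{\log\log\log\tau}\log\frac nd\Big)$$
tests. Conversely, we construct a quantizer for which any $r$-round scheme needs
$$\Omega\Big(\Big\lceil\frac{d}{s^2}\Big\rceil\frac{\log n}{\log s}\Big),\qquad s=\Theta(r\log\log\log\tau),$$
tests, provided that $d\geq s$ and $n$ is sufficiently large in terms of $d$, $r$ and $\tau$. For the doubling thresholds $1,2,4,\ldots$, which describe an ideal PCR, both bounds hold with $\log\log\tau$ in place of $\log\log\log\tau$ (the first for $n\geq d\tau$). The saving of~\cite{CGM21} therefore does not extend to general thresholds in any constant number of rounds. The obstruction is the limit on rounds: without it, every quantizer saves a factor of order $\log\tau$ for large $n$.

Section~\ref{sec:back} fixes the model and treats unlimited adaptivity. Section~\ref{sec:three} presents the three-round scheme. Section~\ref{sec:cube} isolates the additive property that makes a quantizer hard to use, and Section~\ref{sec:lower} proves the lower bound for all quantizers with this property.

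\section{Terminology, Background, and Basic Bounds}\label{sec:back}

Logarithms are binary. The subjects are $[n]=\{1,\ldots,n\}$ and the defectives form a set $I$ with $|I|\leq d$. A \emph{quantizer} $\bfeta$ with $\tau$ levels is a list of integer thresholds
$$1\leq\eta_1<\cdots<\eta_{\tau-1}=:\emax.$$
A \emph{test} is a function $w:[n]\to\mathbb{Z}_{\geq0}$, and we write $w(Y)=\sum_{x\in Y}w(x)$. The outcome is the number of thresholds not exceeding $w(I)$. Concentrations are unrestricted, although capping them at $\emax$ never changes an outcome. When we describe a test on a pool, all other subjects have concentration zero.

An \emph{$r$-round scheme} deterministically chooses $r$ batches of tests, each depending on the earlier outcomes, and must identify every $I$. Let $m_r(n,d,\bfeta)$ be the least worst-case total number of tests. We define the \emph{saving} as
$$\sigma_r(d,\bfeta)=\liminf_{n\to\infty}\frac{d\log n}{m_r(n,d,\bfeta)}.$$
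Counting gives $\sigma_r\leq\log\tau$. Any quantizer can be used to count small numbers of defectives.

\begin{claim}\label{cl:count}
If $u^2<\emax$ and $1\leq c\leq u+1$, then one test decides whether a given pool contains at least $c$ defectives.
\end{claim}
\begin{IEEEproof}
Use the concentration $\lceil\emax/c\rceil$. Then $c$ defectives reach $\emax$, whereas $c-1$ contribute at most $\emax-(\emax-(c-1)^2)/c<\emax$.
\end{IEEEproof}

The next claim is not used later. It shows that with unlimited adaptivity the positions of the thresholds do not affect the order of the saving.

\begin{claim}\label{cl:adaptive}
For every quantizer with $\tau\geq16$ levels, a fully adaptive scheme identifies $I$ with $O(d\log n/\log\tau+d\tau)$ tests.
\end{claim}
\begin{IEEEproof}
Let $u=\lfloor\sqrt\tau/2\rfloor$. Starting from $[n]$, discard pools without defectives and halve pools with more than $u$ of them. At most $d/u$ pools are halved at each depth, so this takes $O(1+\frac du\log n)$ tests. Count the defectives in each remaining pool, using $u$ tests per pool.

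Split a pool with $c$ defectives into $u$ nearly equal parts, and give part $i$ the concentration $\lceil\eta_{ui}/c\rceil$. If all $c$ defectives lie in part $i$, the outcome lies in $[ui,ui+u-1]$. The outcome thus suggests at most one part, and a second test checks that the other parts have no defectives. If this succeeds, we continue with that part. Otherwise, at least two parts contain defectives. We then count the defectives in every part with $u^2$ tests and continue with the parts that have some. The second case occurs fewer than $d$ times, and each defective is isolated after at most $\lceil\log n/\log u\rceil$ splits.
\end{IEEEproof}

\section{Three-Round SQGT}\label{sec:three}

Our scheme only uses a geometrically spaced subset of the thresholds, together with $\emax$. A \emph{ladder of length $\ell$} consists of an integer $b\geq0$, a sign $\epsilon\in\{\pm1\}$ and positive integers $g_1,\ldots,g_\ell$ with $g_{i+1}\geq2g_i$, such that every $b+\epsilon g_i$ is a threshold.

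\begin{lemma}\label{lem:ladder}
Every quantizer has a ladder of length at least $\frac14\log(\tau-1)$.
\end{lemma}
\begin{IEEEproof}
Let $T_0$ be the set of thresholds. While $T_i$ has diameter $D_i>0$, cut the interval it spans into four equal pieces, and let $T_{i+1}$ consist of its points in the most populated piece. After at least $\frac12\log(\tau-1)$ steps we reach a single point $b$. Each earlier $T_i$ has a point whose distance from $b$ lies in $[D_i/2,D_i]$. Since $D_{i+1}\leq D_i/4$, these distances at least halve at every step. At least half of the points lie on the same side of $b$.
\end{IEEEproof}

For the rest of the section, fix a ladder whose length $\ell$ exceeds a sufficiently large absolute constant, and set
$$u=\big\lfloor\tfrac14\log\log\ell\big\rfloor,\qquad\lambda=\big\lceil\tfrac12\log\ell\big\rceil,\qquad q=2^\lambda.$$
Claim~\ref{cl:count} applies because $u^2<\ell\leq\emax$.

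\begin{claim}\label{cl:max}
For every pool $P$, map $\pi:P\to\{0,\ldots,q-1\}$ and $c\in[u]$, there is a test that reveals $\max_{x\in I\cap P}\pi(x)$ whenever $|I\cap P|=c$.
\end{claim}
\begin{IEEEproof}
Let $a=\lceil\log u\rceil+3$, so that $a(q+1)\leq\ell$, and let $G_p=g_{a(p+1)}$ for $0\leq p\leq q$. Then $G_0\geq4u$ and $G_{p+1}\geq8uG_p$. For $x\in P$ set
$$w(x)=\lfloor b/c\rfloor+2\epsilon G_{\pi(x)}.$$
This is nonnegative, since $\epsilon=-1$ forces $b>G_q\geq8uG_{q-1}$. If $|I\cap P|=c$ and the maximum equals $p$, then
$$G_p<2G_p-u<\epsilon(w(I)-b)<2uG_p+u<G_{p+1}.$$
All the numbers $b+\epsilon G_p$ are thresholds, so the outcome determines $p$.
\end{IEEEproof}

Maxima suffice to resolve a pool with very few defectives. We concatenate a code, as in~\cite{KS64}, with the lexicographic orders used by Hajnal and Spencer to construct suitable families of permutations~\cite{S71}.

\begin{lemma}\label{lem:small}
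If $|I\cap P|\leq u$, then $I\cap P$ can be identified in one round with $O\big((\log|P|+\log\ell)/\sqrt{\log\ell}\big)$ tests.
\end{lemma}
\begin{IEEEproof}
Let $a=\lfloor4\log|P|/\lambda\rfloor+1$. Give each subject a random word of length $ua$ over the alphabet $\{0,1\}^\lambda$. Two words agree in at least $a$ coordinates with probability at most
$$\binom{ua}{a}q^{-a}\leq(eu/q)^a\leq q^{-a/2}\leq|P|^{-2}.$$
We may therefore fix words that pairwise agree in fewer than $a$ coordinates. Every nondefective then has a coordinate in which its symbol differs from those of all defectives. It remains to find the symbols of the defectives in each coordinate.

Fix $\lceil u2^u\ln(2\lambda)\rceil$ masks $z\in\{0,1\}^\lambda$ such that every pattern on every $u$ positions occurs in some mask. Random masks work with positive probability, as there are at most $(2\lambda)^u$ patterns. In each coordinate and for each mask, we ask for the largest value of $y\oplus z$, read as a binary integer, over the symbols $y$ of the defectives. Every such symbol $y$ is found. Indeed, for each of the other symbols, consider the most significant position in which it differs from $y$. Some mask makes $y\oplus z$ equal to $1$ in these fewer than $u$ positions, and for this mask $y$ attains the maximum.

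We run the tests of Claim~\ref{cl:max} for all $c\in[u]$, and learn the correct $c$ from $u$ further tests in the same round. The total is $O(u^32^ua\log\lambda)$, and $u^32^u\log\lambda=O(\sqrt{\log\ell})$.
\end{IEEEproof}

The first two rounds divide the population into such pools. They use the standard random list-disjunct design (see~\cite{BGV05,INR10}), sized for about $d/u$ defectives instead of $d$.

\begin{lemma}\label{lem:part}
Let $2B\leq n$ and $L=\lfloor2\log\frac{en}{2B}\rfloor+1$. There are $L$ partitions of $[n]$ into $B$ possibly empty blocks such that, whenever at most $B/2$ blocks of each partition are marked, fewer than $2B$ subjects lie in a marked block of every partition.
\end{lemma}
\begin{IEEEproof}
Assign subjects to blocks independently and uniformly. A union bound over markings and sets of $2B$ subjects bounds the failure probability by $2^{BL}\binom{n}{2B}2^{-2BL}<1$.
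\end{IEEEproof}

\begin{theorem}\label{th:upper}
If $\bfeta$ has a ladder of sufficiently large length $\ell$ and $n\geq d\ell$, then
$$m_3(n,d,\bfeta)=O\Big(\frac{d}{\log\log\ell}\log\frac nd\Big).$$
In particular, for large $\tau$ and $n\geq d\log\tau$, every quantizer with $\tau$ levels admits a three-round scheme with $O\big(d\log\frac nd/\log\log\log\tau\big)$ tests.
\end{theorem}
\begin{IEEEproof}
If $d\leq u$, apply Lemma~\ref{lem:small} to $[n]$. Otherwise, take the partitions of Lemma~\ref{lem:part} with $B=\lceil2d/u\rceil$. Then $BL=O(\frac du\log\frac nd)$.

In the first round, test each block for having more than $u$ defectives, and mark those that do. At most $B/2$ blocks of each partition are marked. Assign every subject to the first unmarked block that contains it, and let the subjects assigned to one block form a class. The fewer than $2B$ unassigned subjects form singleton classes. The classes partition $[n]$, and each has at most $u$ defectives.

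In the second round, test each of the at most $BL+2B$ classes for having a defective. At most $d$ classes are positive.

In the third round, apply Lemma~\ref{lem:small} to each positive class. By concavity, the logarithms of their sizes sum to at most $d\log\frac{en}{d}$. Since $\ell\leq n/d$, this round takes $O(d\log\frac nd/\sqrt{\log\ell})$ tests. The last assertion follows from Lemma~\ref{lem:ladder}.
\end{IEEEproof}

\section{Cube-Free Quantizers}\label{sec:cube}

The scheme of~\cite{CGM21} packs several counts into the digits of one outcome, which requires many sums of concentrations to lie near thresholds. We now consider quantizers for which this fails already with three summands. Call $\bfeta$ \emph{cube-free} if, for all real $p$ and $0<x_1\leq x_2\leq x_3$, at least one of the points
\begin{equation}\label{eq:cube}
p+\epsilon_1x_1+\epsilon_2x_2+\epsilon_3x_3,\qquad\epsilon_i\in\{0,1\},
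\end{equation}
is at distance more than $x_1/10$ from every threshold.

\begin{claim}\label{cl:double}
The \emph{doubling quantizer} $\eta_i=2^{i-1}$ is cube-free.
\end{claim}
\begin{IEEEproof}
Suppose that all points~\eqref{eq:cube} are within $\xi=x_1/10$ of thresholds. Then $p>-\xi$, so $z=p+x_3$ exceeds $0.9x_3$. The points $z$, $z+x_1$ and $z+x_1+x_2$ are near three distinct powers of two. Hence $z+x_1+x_2+\xi\geq4(z-\xi)$, which gives the contradiction $3z\leq2.5x_3$.
\end{IEEEproof}

Our lower bound improves as $\emax$ decreases, so we seek a cube-free quantizer with a much smaller range. Let $h=\lceil\log\tau\rceil$, $D=2^{h+1}$ and $Q=300D^3$. Number the nonempty binary strings of length at most $h$ by distinct integers $i\in[D]$, and give the string $v$ with number $i$ the label $\rho(v)=i+2Di^2\leq3D^3$. As in the Erd\H{o}s--Tur\'an construction of Sidon sets~\cite{ET41}, a nonzero difference of two labels determines $i-i'$ and $i^2-i'^2$, and hence both strings. For $v\in\{0,1\}^h$, let $v^{(k)}$ be its prefix of length $k$, and put
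$$\theta_v=\sum_{k=1}^h\rho(v^{(k)})\,Q^{h-k}.$$
These numbers are distinct modulo $Q$. The \emph{tree quantizer} has the $\tau-1$ smallest of them as its thresholds.

\begin{lemma}\label{lem:tree}
The tree quantizer is cube-free, and it satisfies $\log\emax=O(\log^2\tau)$.
\end{lemma}
\begin{IEEEproof}
The second assertion follows from $\emax\leq Q^h$. For each $k\in[h]$ we have
\begin{equation}\label{eq:prefix}
0\leq\theta_v/Q^{h-k}-P_k(v)\leq1/99,
\end{equation}
where $P_k(v)=\sum_{i\leq k}\rho(v^{(i)})Q^{k-i}$. This integer depends only on $v^{(k)}$ and is congruent to $\rho(v^{(k)})$ modulo $Q$. Distinct prefixes thus give distinct values of $P_k$.

Suppose that all points~\eqref{eq:cube} are within $x_1/10$ of thresholds. The three thresholds near $p$, $p+x_1$ and $p+x_1+x_2$ are at least $0.8x_1$ apart. Let $k$ be the least length at which their prefixes are not all equal, and measure distances in units of $Q^{h-k}$. Since the strings are binary, exactly two of the three prefixes coincide. By~\eqref{eq:prefix}, we get $0.8x_1\leq1/99$ and $1.2x_1+x_2\geq98/99$. Hence $x_1<0.02$ and $x_2>0.9$.

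Let $\theta_a,\theta_b,\theta_{a'},\theta_{b'}$ be thresholds near $p$, $p+x_2$, $p+x_3$ and $p+x_2+x_3$, respectively. The integers $P_k(b)-P_k(a)$ and $P_k(b')-P_k(a')$ are both within $0.1$ of $x_2$, so they are equal and nonzero. Reducing modulo $Q$ and using $\rho\leq Q/100$ gives
$$\rho(b^{(k)})-\rho(a^{(k)})=\rho(b'^{(k)})-\rho(a'^{(k)})\neq0.$$
Therefore $a^{(k)}=a'^{(k)}$, and~\eqref{eq:prefix} yields $x_3<0.1<x_2$, a contradiction.
\end{IEEEproof}

\section{A Lower Bound for $r$-Round SQGT}\label{sec:lower}

Fix a cube-free quantizer with $\emax\geq16$ and an integer $s$ with $2\leq s\leq d$. Put $k=\lfloor d/s\rfloor$ and $N=\lfloor n/k\rfloor$, and choose disjoint sets $V_1,\ldots,V_k$ of $N$ subjects each. Throughout, $n$ is sufficiently large in terms of $d$, $r$ and $\bfeta$, and $O^*(1)$ denotes a quantity bounded in terms of these three alone.

We describe an adversary that arranges the defectives in $s$ layers, each with one subject from every $V_i$. All undecided layers come from one large family. The adversary shrinks this family so that the contribution of a layer to a test varies little. It then spends a few layers to push the total away from the thresholds, which is possible by cube-freeness. The use of a few elements to hide many others is in the spirit of Kierstead's bounds for suitable permutations~\cite{K96}. An additional difficulty here is that shrinking may force all layers to share a subject. We must then separate them without contradicting earlier answers, and we deal with this first.

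A \emph{bundle on $J\subseteq[k]$} is a set consisting of one subject from each $V_i$, $i\in J$. A \emph{family on $J$} is a nonempty set $\cG$ of such bundles, and its \emph{deficiency} is
$$\delta(\cG)=|J|\log N-\log|\cG|.$$
For $S\subseteq J$, the \emph{$S$-fibers} of $\cG$ are the classes of bundles that agree outside $S$. Restricting a largest $S$-fiber to $S$ gives a family on $S$ of deficiency at most $\delta(\cG)$.

Let $i\in S$. We say that $i$ is \emph{pinned in $S$} if at most $\sqrt N$ subjects of $V_i$ occur in each $S$-fiber. This property passes to subfamilies and to subsets of $S$ containing $i$. We say that $i$ is \emph{free in $S$} if no subject of $V_i$ occurs in more than an $N^{-1/4}$ fraction of any $S$-fiber. This property passes to supersets of $S$.

A set $A\subseteq J$ is an \emph{absorber} of $\cG$ if every $i\in J$ is free in $A\cup\{i\}$. A union bound gives the following.

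\begin{claim}\label{cl:avoid}
Let $A$ be an absorber of $\cG$, let $A\subseteq S\subseteq J$, and let $E$ be a set of at most $N^{1/4}/2$ subjects. In each $S$-fiber, at least half of the bundles have a restriction to $S$ that avoids $E$.
\end{claim}

A large family acquires a small absorber after some pruning. The first step of the proof resembles the passage from average to minimum thickness in Raz and McKenzie~\cite{RM99}.

\begin{lemma}\label{lem:absorb}
There is a constant $C_k$ with the following property. For every family $\cG$ on $J$, there are $J'\subseteq J$, a bundle $W$ on $J\setminus J'$, and a family $\cG'$ on $J'$ with an absorber $A$, such that $W\cup Y\in\cG$ for all $Y\in\cG'$, $\delta(\cG')\leq\delta(\cG)+C_k$, and
$$|A|+|J\setminus J'|\leq4(\delta(\cG)+C_k)/\log N.$$
\end{lemma}
\begin{IEEEproof}
We first find a subfamily in which each of the at most $k2^k$ pairs $(i,S)$ is pinned or free. Consider the pairs that are not pinned at the outset. While one of them is not free, take a fiber and a subject witnessing this, delete the bundles of that fiber containing that subject, and charge them to the pair. Each deletion removes more than an $N^{-1/4}$ fraction of what is left of the fiber. A given pair and fiber therefore account for at most $1+kN^{1/4}\ln N\leq\sqrt N$ deletions.

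If at least half of the family survives, the survivors form the required subfamily. Otherwise, at least a $1/(k2^{k+1})$ fraction of the family is charged to one pair. This pair is pinned in the subfamily charged to it, and we start again from that subfamily. Pinned pairs remain pinned, so there are at most $k2^k$ restarts. We end with a subfamily $\cG_1$ with $\delta(\cG_1)\leq\delta(\cG)+C_k$, to which the rest of the proof refers.

Call distinct indices $i_1,\ldots,i_p$ a \emph{chain} if each $i_l$ is pinned in $\{i_1,\ldots,i_l\}$. Specifying a bundle outside the chain, and then at $i_p,\ldots,i_1$, shows that $|\cG_1|\leq N^{|J|-p/2}$. Thus
\begin{equation}\label{eq:chain}
p\leq2\delta(\cG_1)/\log N.
\end{equation}
Call a set \emph{loose} if none of its elements is pinned in it. Let $A$ be inclusion-maximal among the loose sets that contain a chain of length at least half their size. The empty set is one such set. Let $U$ consist of the indices $i\in J\setminus A$ that are pinned in $A\cup\{i\}$.

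Suppose that $T\subseteq U$ and that $A\cup T'$ is not loose for any nonempty $T'\subseteq T$. Then any chain in $A$ can be extended by all of $T$. Indeed, if $T$ is nonempty, some index is pinned in $A\cup T$, and it lies in $T$ because $A$ is loose. We place it last and use induction.

We claim that $T=U$ has this property. If not, take a minimal nonempty $T\subseteq U$ for which $A\cup T$ is loose. The definition of $U$ gives $|T|\geq2$. By the preceding paragraph, a chain in $A$ extends by $|T|-1\geq|T|/2$ elements of $T$, contrary to the maximality of $A$.

Hence there is a chain of length at least $|A|/2+|U|$, and~\eqref{eq:chain} gives $|A|+|U|\leq4\delta(\cG_1)/\log N$. Let $J'=J\setminus U$, let $\cG'$ be the restriction of a largest $J'$-fiber of $\cG_1$, and let $W$ be the common part of that fiber. No $i\in J'$ is pinned in $A\cup\{i\}$, so each is free there, and $A$ is an absorber of $\cG'$.
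\end{IEEEproof}

A \emph{position} of the adversary consists of a set $F$ of chosen defectives, a number $j\geq1$ of undecided layers, and a family $\cG$ on some $J$ with an absorber $A$, where $|F|+j|J|=ks$. Initially, $F=A=\emptyset$, $j=s$, and $\cG$ consists of all bundles on $[k]$. The \emph{range} of a test $w$ is the interval
$$\Big[w(F)+j\min_{Y\in\cG}w(Y),\ w(F)+j\max_{Y\in\cG}w(Y)\Big],$$
and its \emph{width} is $\omega_w(\cG)=\max_{\cG}w-\min_{\cG}w$.

The adversary makes fewer than $s$ \emph{moves}. Before a move, let $E$ consist of $F$ and all subjects in the options of earlier moves, and let $\cG^\circ$ be the set of bundles of $\cG$ that avoid $E$. A move specifies a list of \emph{options} $Z_1,\ldots,Z_M\in\cG^\circ$, possibly with repetitions, and a subfamily $\cH\subseteq\cG^\circ$. Its \emph{cost} is $\log(|\cG^\circ|/|\cH|)$. We will always have $M=O^*(1)$. Thus $|E|=O^*(1)$, and Claim~\ref{cl:avoid} gives $|\cG^\circ|\geq|\cG|/2$.

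\begin{lemma}\label{lem:move}
For every move, there are a set $R$ and a family $\cG'$ on some $J'\subseteq J\setminus A$ with an absorber $A'$, such that the following holds. For each option $Z$, the sets $F,Z,R$ are disjoint, $(F\cup Z\cup R,j-1,\cG',A')$ is a position, and:
\begin{enumerate}
\item the new range of every test meets its old range;
\item there is a bundle $W$ on $J\setminus J'$ with $W\cup Y\in\cH$ for all $Y\in\cG'$, so that $\omega_w(\cG')\leq\omega_w(\cH)\leq\omega_w(\cG)$;
\item $\delta(\cG')\leq\delta(\cH)+C_k$, and the integer $|J|-|A|$ decreases by at most $4(\delta(\cH)+C_k)/\log N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:absorb} to the restriction of a largest $(J\setminus A)$-fiber of $\cH$. This gives 2) and 3). Fix $Y_0\in\cG'$ and let $S=J\setminus J'\supseteq A$. Consider the $S$-fiber of the \emph{old} family $\cG$ that contains $W\cup Y_0$. Repeated use of Claim~\ref{cl:avoid} yields members $R_1\cup Y_0,\ldots,R_{j-1}\cup Y_0$ of this fiber, where the bundles $R_l$ on $S$ avoid one another, $E$ and all options. Let $R=\bigcup_lR_l$. The value of $|F|+j|J|$ is preserved, and the number
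$$w(F)+w(Z)+\sum_{l=1}^{j-1}w(R_l\cup Y_0)$$
belongs to both ranges.
\end{IEEEproof}

The construction depends on $F$ only through $E$, which does not depend on the options selected. The adversary may therefore make several moves and select their options afterwards.

A test of width $\omega$ becomes \emph{settled} if $w(F)\geq\emax$, or $\omega=0$, or the left endpoint of its range is at distance more than $s^2\omega$ from every threshold.

\begin{claim}\label{cl:settled}
Once a test is settled, all points of its current and later ranges give the same outcome.
\end{claim}
\begin{IEEEproof}
If $w(F)\geq\emax$, the outcome is always $\tau-1$. In the other cases, note that there are at most $s$ ranges, each of length at most $s\omega$, and that consecutive ones meet. Their union is an interval of length at most $s^2\omega$. It is a single point or contains no threshold.
\end{IEEEproof}

Let $K=10s^2$. A move \emph{separates} a test $w$ if
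$$|w(Z_i)-w(Z_{i'})|\geq K\omega_w(\cH)\quad\text{for all }i\neq i'.$$
The next lemma is the only use of cube-freeness. Its counting step is that of Erd\H{o}s's box theorem~\cite{E64}.

\begin{lemma}\label{lem:box}
Suppose that three consecutive moves, with $M\geq2$ options each, all separate every test in a set $\cT$. Then the options can be selected so that at most a $\min\{7/8,(3/M)^{1/8}\}$ fraction of $\cT$ remains unsettled.
\end{lemma}
\begin{IEEEproof}
Consider $w\in\cT$ whose width after the three moves is $\omega>0$. The left endpoint of its range equals a constant plus the weights of the three selected options. Call a selection in $[M]^3$ bad if this endpoint is within $s^2\omega$ of a threshold, and let $\beta$ be the fraction of bad selections.

A $2\times2\times2$ box of selections produces points of the form~\eqref{eq:cube} with $x_1/10\geq s^2\omega$, so it cannot be entirely bad. Averaging over boxes gives $\beta\leq7/8$. Next, choose two indices for each move independently and uniformly. By three applications of the Cauchy--Schwarz inequality, all eight resulting selections are bad with probability at least $\beta^8$. This event requires the two indices of some move to coincide, so $\beta^8\leq3/M$. Averaging over $\cT$ completes the proof.
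\end{IEEEproof}

We need two ways of separating tests. The second builds an end-homogeneous sequence in the manner of Erd\H{o}s and Rado~\cite{ER52}. Put $\kappa=\lceil\log\emax\rceil\geq4$.

\begin{lemma}\label{lem:sep}
Let $\cT$ be a set of $t$ tests.
\begin{enumerate}
\item Some move with two options and cost at most $t\log(2K+1)+2$ separates at least $t/4$ of them.
\item If $w(Y)<2^\kappa$ for all $w\in\cT$ and $Y\in\cG$, then some move with $M$ options and cost at most $Mt\log(3K\kappa)$ separates all of them.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), draw $Z_1,Z_2,X,Y$ independently and uniformly from $\cG^\circ$. By symmetry, each test satisfies
\begin{equation}\label{eq:cover}
|w(Y)-w(X)|\leq|w(Z_1)-w(Z_2)|
\end{equation}
with probability at least $1/2$. Fix $Z_1,Z_2,X$ so that the expected number of such tests is at least $t/2$. Then at least a third of all $Y$ satisfy~\eqref{eq:cover} for at least $t/4$ tests. For each test, cut the interval of values of $w(Y)$ allowed by~\eqref{eq:cover} into $2K$ equal pieces. Classify these $Y$ by recording, for each test, either the failure of~\eqref{eq:cover} or a piece containing $w(Y)$. Let $\cH$ be the largest of the at most $(2K+1)^t$ classes.

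For 2), choose any $Z_1\in\cG^\circ$. Classify $Y$ by recording, for each test, the sign of the integer $x=w(Y)-w(Z_1)$ and, if $x\neq0$, the value $\lfloor\log|x|/\log(1+1/K)\rfloor$. Since $(1+1/K)^K\geq2$, there are at most $(2K\kappa+1)^t$ classes. Within a class, the width of a test is at most $1/K$ times the least value of $|x|$. Keep a largest class, choose $Z_2$ in it, and repeat inside that class. Let $\cH$ be the class kept after $M$ steps.
\end{IEEEproof}

The first method reduces the fraction of unsettled tests geometrically. Once this fraction is small, the second becomes affordable and reduces it doubly exponentially.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_1$ such that, from any position with $j>C_1\log\log\kappa$, any $t$ tests can be settled in at most $C_1\log\log\kappa$ moves of total cost $O(t\log s)+O^*(1)$.
\end{lemma}
\begin{IEEEproof}
In the first move, classify $Y\in\cG^\circ$ by the set of tests with $w(Y)\geq\emax$. Let $\cH$ be a largest class, and let one of its members be the only option. The cost is at most $t$. By Lemma~\ref{lem:move}, every test that remains unsettled satisfies $w(Y)<2^\kappa$ on all later families.

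Next, apply part 1) of Lemma~\ref{lem:sep} three times, first to the unsettled tests and then to those separated by the preceding move. At least a $1/64$ fraction of the unsettled tests is separated by all three moves, so Lemma~\ref{lem:box} settles at least a $1/512$ fraction. After $O(\log\log\kappa)$ repetitions, at most $\phi_0t$ tests are unsettled, where $\phi_0=(3\log\kappa)^{-4}$. Summing a geometric series bounds the cost by $O(t\log s)+O^*(1)$.

Now suppose that at most $\phi t$ tests are unsettled, where $1/\kappa<\phi\leq\phi_0$. Apply part 2) of Lemma~\ref{lem:sep} three times with $M=\lceil\phi^{-1/2}\rceil=O^*(1)$. By Lemma~\ref{lem:box}, the number of unsettled tests drops to at most
$$(3\phi^{1/2})^{1/8}\phi t\leq\phi^{33/32}t.$$
Since $\log(3K\kappa)\leq\log(3K)\log\kappa$, the cost is at most
$$6\phi^{1/2}t\log(3K)\log\kappa\leq2\phi^{1/4}t\log(3K).$$
Use this step with $\phi=\phi_0^{(33/32)^i}$ for $i=0,1,\ldots$, until $\phi\leq1/\kappa$. This takes $O(\log\log\kappa)$ steps of total cost $O(t\log s)$.

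At most $t/\kappa$ tests remain, and each takes at most $2^\kappa$ values on the family. A last move, with any single option and cost at most $t$, makes all their widths zero.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
There are absolute constants $C,c>0$ with the following property. Let $\bfeta$ be cube-free with $\emax\geq16$, and let $r,s,d$ be positive integers with
$$Cr\log\log\log\emax\leq s\leq d.$$
Then, for all $n$ sufficiently large in terms of $d$, $r$ and $\bfeta$,
$$m_r(n,d,\bfeta)\geq c\,\Big\lceil\frac{d}{s^2}\Big\rceil\frac{\log n}{\log s}.$$
\end{theorem}
\begin{IEEEproof}
Choose $C\geq2$ so that $s>rC_1\log\log\kappa$. Consider an $r$-round scheme with $m$ tests in the worst case. We may assume that it performs at most $m$ tests on any sequence of answers. In each round, the adversary settles the tests by Lemma~\ref{lem:round} and reports the outcomes given by Claim~\ref{cl:settled}. It makes fewer than $s$ moves in all.

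The initial deficiency is zero, and a move increases the deficiency by at most its cost plus $1+C_k$. Every move thus satisfies $\delta(\cH)+C_k\leq\Delta$, where
$$\Delta=O(m\log s)+O^*(1).$$
Suppose that $4\Delta<\lceil k/s\rceil\log N$. By Lemma~\ref{lem:move}, each move decreases $|J|-|A|$ by an integer smaller than $\lceil k/s\rceil$, and hence by less than $k/s$. The final $J$ is therefore nonempty.

By Claim~\ref{cl:avoid}, the final family has pairwise disjoint members $Y_0,\ldots,Y_j$ that avoid $F$. The sets
$$F\cup Y_0\cup\cdots\cup Y_{j-1}\quad\text{and}\quad F\cup Y_1\cup\cdots\cup Y_j$$
are distinct and have size $ks\leq d$. For every test, both weights lie in the final range. Both sets are thus consistent with all answers, which contradicts the correctness of the scheme.

It follows that $4\Delta\geq\lceil k/s\rceil\log N$. The theorem follows from $\lceil k/s\rceil\geq\frac12\lceil d/s^2\rceil$ and $\log N=\log n-O^*(1)$.
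\end{IEEEproof}

\begin{corollary}\label{cor:main}
Fix $r\geq3$ and let $\tau\to\infty$. Let $\bfeta$ be the tree quantizer and $g=\log\log\log\tau$, or the doubling quantizer and $g=\log\log\tau$. There is $s=\Theta(g)$ such that $\sigma_r(s,\bfeta)=O(g\log g)$ and, uniformly for $d\geq s$,
$$\Omega(g)\leq\sigma_r(d,\bfeta)\leq O(g^2\log g).$$
Moreover, over all $d$ and all quantizers $\bfeta'$ with $\tau$ levels,
$$\inf_{d,\bfeta'}\sigma_r(d,\bfeta')=(\log\log\log\tau)^{1+o(1)}.$$
\end{corollary}
\begin{IEEEproof}
The lower bounds on $\sigma_r$ follow from Theorem~\ref{th:upper}, as the doubling quantizer is itself a ladder of length $\tau-1$. By Claim~\ref{cl:double} and Lemma~\ref{lem:tree}, both quantizers are cube-free with $\log\log\log\emax=O(g)$. Theorem~\ref{th:lower} gives the upper bounds.
\end{IEEEproof}

The upper bounds on $\sigma_r$ also hold for one and two rounds. Theorem~\ref{th:lower} further shows that, for either quantizer and any $d\geq\log\tau$, a saving of order $\log\tau/\log\log\tau$ requires at least $(\log\tau)^{1/2-o(1)}$ rounds.

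\textbf{Open Problems.} Our bounds leave several questions unanswered:
\begin{itemize}
\item Determining the exponent of $g$ in Corollary~\ref{cor:main} for large $d$, where we only place it between $1$ and $2$;
\item Deciding whether two rounds already give an unbounded saving for every quantizer as $\tau\to\infty$;
\item Extending Theorem~\ref{th:lower} to populations of size polynomial in $d$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{D43}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp. 436--440, 1943.

\bibitem{BGV05}
A.~De~Bonis, L.~Gasieniec, and U.~Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol.~34, no.~5, pp. 1253--1270, 2005.

\bibitem{EM14}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4614--4636, 2014.

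\bibitem{EM16}
A.~Emad and O.~Milenkovic, ``Code construction and decoding algorithms for semi-quantitative group testing with nonuniform thresholds,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp. 1674--1687, 2016.

\bibitem{acdc}
R.~Gabrys, S.~Pattabiraman, V.~Rana, J.~Ribeiro, M.~Cheraghchi, V.~Guruswami, and O.~Milenkovic, ``AC-DC: Amplification curve diagnostics for Covid-19 group testing,'' 2020, arXiv:2011.05223.

\bibitem{CGM21}
M.~Cheraghchi, R.~Gabrys, and O.~Milenkovic, ``Semiquantitative group testing in at most two rounds,'' 2021, arXiv:2102.04519.

\bibitem{WGV}
H.-P. Wang, R.~Gabrys, and A.~Vardy, ``Tropical group testing,'' 2022, arXiv:2201.05440.

\bibitem{MKB24}
W.~Mirza, N.~Karamchandani, and N.~Balachandran, ``Cascaded group testing,'' 2024, arXiv:2405.17917.

\bibitem{TMS26}
T.-K. Tran, D.~McMorrow, and J.~Scarlett, ``Group testing with selectable thresholds,'' 2026, arXiv:2607.14448.

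\bibitem{KS64}
W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp. 363--377, 1964.

\bibitem{S71}
J.~Spencer, ``Minimal scrambling sets of simple orders,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~22, pp. 349--353, 1971.

\bibitem{INR10}
P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2010, pp. 1126--1142.

\bibitem{ET41}
P.~Erd\H{o}s and P.~Tur\'an, ``On a problem of Sidon in additive number theory, and on some related problems,'' \emph{J. London Math. Soc.}, vol.~16, pp. 212--215, 1941.

\bibitem{K96}
H.~A. Kierstead, ``On the order dimension of $1$-sets versus $k$-sets,'' \emph{J. Combin. Theory Ser. A}, vol.~73, pp. 219--228, 1996.

\bibitem{RM99}
R.~Raz and P.~McKenzie, ``Separation of the monotone NC hierarchy,'' \emph{Combinatorica}, vol.~19, pp. 403--435, 1999.

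\bibitem{E64}
P.~Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol.~2, pp. 183--190, 1964.

\bibitem{ER52}
P.~Erd\H{o}s and R.~Rado, ``Combinatorial theorems on classifications of subsets of a given set,'' \emph{Proc. London Math. Soc. (3)}, vol.~2, pp. 417--439, 1952.

\end{thebibliography}

\end{document}
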